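# The Gap between the Training Cost and the Optimal Mis-classification Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hospital that targets infection prevention with a classifier must judge from training data how low its expected cost can be made. We bound the gap between the minimized training cost and the optimal cost $\mathcal C^*$ of a family of classifiers. For $n$ i.i.d. observations, error costs at most $K$, and any family of finite VC dimension $d$, the training cost falls short of $\mathcal C^*$ by $O(\sqrt{K\mathcal C^*(D+t)/n})$ with probability at least $1-e^{-t}$. Here $D$ measures how many near-optimal classifiers can have errors that overlap little. It is always $O(d\ln(eK/\mathcal C^*))$, the classical term. It is $O(\ell)$ for logistic regression on $\ell$ features and $O(s\ln(s\ell))$ for decision trees with $s$ leaves, so for these models the factor $\ln(eK/\mathcal C^*)$ disappears. The same bound, plus a term $O(K(d\ln (2n)+t)/n)$, holds for the excess cost of every empirical minimizer. For equal costs and every family, we show that $D$ is, up to a universal factor, the smallest complexity term that bounds the training gap for all sample sizes and distributions, among terms obeying a mild monotonicity condition.

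**Keywords:** Cost Sensitive Learning, Empirical Risk Minimization, Training Error, Performance Bounds, VC Dimension.

## 1 Introduction

Infections acquired during care cost US hospitals close to ten billion dollars a year (Zimlichman et al. 2013), while prevention is comparatively cheap. Sanabria and Yao 2019 therefore propose to choose the patients who receive prevention by minimizing an empirical cost, which charges $K_0$ for a false alarm and $K_1$ for a missed infection.

Whether such a scheme is worth adopting depends on the optimal expected cost $\mathcal C^*$, whereas the hospital sees the minimized training cost $\hat{\mathcal C}_n^*$. For features taking $k$ values and an infection rate $\pi$ with $K_1^2\pi\ge K_0^2(1-\pi)$, Theorem 1 of Sanabria and Yao 2019 gives the bound

$$\mathsf P\big(|\hat{\mathcal C}_n^*-\mathcal C^*|>\epsilon\big)\le 2^{k+2}\exp\big(-n\epsilon^2/(2K_1^2\pi)\big),$$

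together with bounds on the true and test costs of the trained scheme. The resulting rate is $K_1\sqrt{\pi k/n}$. Their argument passes through the largest deviation over all classifiers, and they ask for an analysis that improves on this step. We give such an analysis.

### 1.1 Known Performance Bounds

Take unit costs and write $\tau=\mathcal C^*$. For a family of VC dimension $d$, the best general bound we know follows from Li et al. 2001 (see Hanneke et al. 2024, Theorem 1). It controls both the training gap and the excess cost of an empirical minimizer by a multiple of

$$\sqrt{\frac{\tau\,(d\ln(e/\tau)+t)}{n}}+\frac{d\ln(n/d)+t}{n}.\tag{1}$$

Aghbalou et al. 2023 give related bounds for a rare class. The logarithms can be reduced under conditions on the capacity function or the star number (Giné and Koltchinskii 2006, Hanneke 2016), but the star number is already infinite for linear rules in the plane. Kontorovich and Larsen 2026 obtain deviation bounds free of the logarithm for halfplanes through the origin.

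Hanneke et al. 2024 construct families on which no rule that selects from the family can avoid the factor $\ln(e/\tau)$. Mathiasen et al. 2026 remove both logarithms with a learner whose output generally lies outside the family. Their theorem does not cover the empirical minimizer or its training cost. For noise-free data, Bousquet et al. 2020 relate the performance of selection within the family to a Helly number.

Uniform deviation bounds cannot remove the factor even for linear rules. Place $m$ equally likely healthy patients on a circle and draw about $(m\ln m)/2$ observations. With high probability one patient is never drawn. Some linear rule then has cost $\tau=1/m$ and training cost zero, a deviation of order $\sqrt{\tau\ln(1/\tau)/n}$.

### 1.2 Paper Outline and Contributions

Section 2 defines a quantity $D(\tau)$ that replaces $d\ln(e/\tau)$ in (1), and Section 3 evaluates it, with the results in Table 1. Section 4 proves the upper bounds for arbitrary costs and any family of finite VC dimension, without assuming finite support. Section 5 proves lower bounds. They show that $D$ is optimal for each family when the costs are equal, in the sense of Theorem 3. For linear rules they match the training-gap bound for every pair of costs. Section 6 records what remains open.

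**Table 1:** Complexity term under the square root, up to universal factors.

| Family | Bound (1) | $D(\tau)$ |
|---|---|---|
| VC dimension $d$ | $d\ln(e/\tau)$ | at most $d\ln(e/\tau)$ |
| Logistic regression, $\ell$ features | $\ell\ln(e/\tau)$ | $\ell$ |
| Trees, $s\ge2$ leaves, $\ell$ features | $s\ln(s\ell)\ln(e/\tau)$ | at most $s\ln(s\ell)$ |
| Two hidden threshold units, 2 features | $\ln(e/\tau)$ | $\ln(e/\tau)$ |

## 2 The Mis-classification Problem

Let $(X,Y)$ take values in $\mathcal Z=\mathcal X\times\{0,1\}$. Let $\Phi$ be a family of classifiers $\phi:\mathcal X\to\{0,1\}$ with VC dimension $1\le d<\infty$, and let $\Pi(m)$ be the largest number of labelings it induces on $m$ points. We make the usual measurability assumptions, which are automatic for finite $\mathcal X$. Fix $K_0,K_1>0$ and put $K=\max\{K_0,K_1\}$. The letter $c$ denotes a positive universal constant that may change between occurrences.

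The error sets $A_\phi=\{(x,y):\phi(x)\ne y\}$ form a class $\mathcal A$, also of VC dimension $d$. A finite subset of $\mathcal Z$ is *realizable* if some member of $\mathcal A$ misses it. Given i.i.d. observations $z_i=(x_i,y_i)$, define the measures

$$w(B)=\mathsf E\big[K_Y\mathbf 1\{(X,Y)\in B\}\big],\qquad S(B)=\sum_{i=1}^nK_{y_i}\mathbf 1\{z_i\in B\}.$$

The expected and training costs are $\mathcal C(\phi)=w(A_\phi)$ and $\hat{\mathcal C}_n(\phi)=S(A_\phi)/n$. For a finite measure $v$, let $\psi(v)=\inf_{A\in\mathcal A}v(A)$. The two optimal values are

$$\mathcal C^*=\psi(w),\qquad \hat{\mathcal C}_n^*=\psi(S)/n,$$

and $\phi_n^*$ denotes any minimizer of $\hat{\mathcal C}_n$.

### 2.1 Three Standard Inequalities

Let $Q$ be a probability measure on $\mathcal Z$, let $\hat Q$ be the empirical measure of $N$ draws, and let $u\ge1$. The following results also apply to the traces of $\mathcal A$ on a fixed set.

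* **Packing** (Haussler 1995). For $0<\epsilon\le1$, a subfamily of $\mathcal A$ with pairwise distances $Q(A\triangle A')\ge\epsilon$ has at most $(c/\epsilon)^d$ members. Hence every subfamily contains an $\epsilon$-cover of itself of at most this size.

* **Small sets** (Li et al. 2001). For $\alpha,\nu\in(0,1]$ and $N\ge c(d\ln(2/\nu)+u)/(\alpha^2\nu)$, with probability at least $1-e^{-u}$ all $A$ satisfy $|Q(A)-\hat Q(A)|\le\alpha(Q(A)+\hat Q(A)+\nu)$. Solving for $\alpha$ gives, for every $N\ge1$ and with the same probability,
$$Q(A)-\hat Q(A)\le c\sqrt{\nu(d\ln(2/\nu)+u)/N}\quad\text{whenever }Q(A)\le\nu.\tag{2}$$
(If the required $\alpha$ exceeds 1, then (2) is trivial.)

* **Relative deviations** (Vapnik and Chervonenkis 1974; Boucheron et al. 2005, Theorem 5.1). With probability at least $1-e^{-u}$, all $A$ satisfy
$$Q(A)-\hat Q(A)\le2\sqrt{Q(A)\big(\ln(4\Pi(2N))+u\big)/N}.\tag{3}$$

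### 2.2 The Diversity Dimension

A *diverse system* of size $M$ and level $L$ consists of a probability measure $Q$ with $\psi(Q)=L>0$ and sets $A_1,\dots,A_M\in\mathcal A$ such that

$$Q(A_i)\le2L,\qquad Q(A_i\cap A_j)\le L/2\quad(i\ne j).$$

Each classifier is thus within a factor two of optimal, and any two err together at most half as often as the best one errs. This is a packing of the set of good models, often called the Rashomon set (Breiman 2001, Semenova et al. 2022). For $0<\tau\le1$ define the *diversity dimension*

$$D(\tau)=d+\sup\ \min\{1,L/\tau\}^{1/4}\ln M,\tag{4}$$

where the supremum runs over all diverse systems. This function depends only on $\Phi$ and is nonincreasing. Put $D(0)=d+\sup\ln M$, which may be infinite.

The sets of a diverse system are at mutual distance at least $L$. The packing bound therefore gives

$$\ln M\le d\ln(c/L),\qquad D(\tau)\le cd\ln(e/\tau).\tag{5}$$

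If $\mathcal X$ has $k$ points, then $d\le k$ and $M\le2^k$, so $D(0)\le2k$.

We will twice use the conditional laws $Q_i=Q(\cdot\mid A_i^c)$. If $L\le1/8$, then $1-2L\ge e^{-3L}$, so every event $E$ concerning $n$ draws satisfies

$$Q_i^n(E)\le e^{3nL}Q^n(E).\tag{6}$$

## 3 Models and Their Dimensions

### 3.1 Logistic Regression

A *stable rule of size* $\kappa\ge1$ for a family assigns to each finite realizable set $U$ a member $\sigma(U)$ with no error on $U$, subject to the following condition. Some $U_0\subseteq U$ with $|U_0|\le\kappa$ satisfies $\sigma(U')=\sigma(U)$ whenever $U_0\subseteq U'\subseteq U$. These are the stable compression schemes of Bousquet et al. 2020, with output in the family.

*If $\Phi$ is a union of $N$ subfamilies, each with a stable rule of size $\kappa$, then*

$$D(0)\le c(\kappa+\ln N).\tag{7}$$

First, each labeling of a shattered set is determined by a subfamily and at most $\kappa$ labeled points. Hence
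$$2^d\le N\sum_{j\le\kappa}\binom dj2^j\le N4^\kappa(3/2)^d,$$
and $d\le c(\kappa+\ln N)$. By (5), it remains to treat diverse systems with $L\le1/8$.

At least $M/N$ of the sets $A_i$ come from one subfamily, and we consider only these. Let $n=\lfloor8\kappa/L\rfloor$, and let $B$ be the error set returned by that subfamily's rule on a realizable sample of size $n$. Among $n+1$ realizable points, at most $\kappa$ are mis-classified when left out. Under $Q_i^n$, therefore, $\mathsf E\,Q_i(B)\le\kappa/(n+1)\le L/8$.

Let $E_i$ be the event that the sample misses $A_i$ and $Q(B\setminus A_i)<L/4$. Markov's inequality and (6) give $Q^n(E_i)\ge e^{-24\kappa}/2$. These events are disjoint, since on $E_i\cap E_j$ we would have $Q(A_i\cap A_j)>Q(B)-L/2\ge L/2$. So $M\le2Ne^{24\kappa}$, which proves (7).

Thresholding a logistic model on $\mathbb R^\ell$ gives the linear rules $\mathbf 1\{\omega'(x,1)\ge0\}$, for which $d=\ell+1$. A finite realizable set can be separated strictly. Let $\sigma(U)$ use the unique $\omega$ of least norm with $(2y-1)\,\omega'(x,1)\ge1$ on $U$, as in Vapnik and Chervonenkis 1974. By the optimality conditions and Carathéodory's theorem for cones, at most $\ell+1$ constraints certify that this $\omega$ is optimal. The rule is thus stable of size $\ell+1$, and $\ell+1\le D(\tau)\le c\ell$.

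### 3.2 Decision Tree

Consider trees with $s\ge2$ leaves. Each internal node compares one of $\ell$ features with a threshold in $[-\infty,\infty]$, strictly or weakly, and sends the smaller values left. Fixing the shape, the features and the leaf labels produces at most $(8\ell)^s$ subfamilies. We construct a stable rule for each.

Let the root test feature $f$. For a finite set $U$, let $a$ be the least value such that the left subtree cannot realize $U\cap\{x_f\le a\}$, with $a=\infty$ if there is none. The left subtree realizes $U\cap\{x_f<a\}$, and any tree without errors on $U$ must send $U\cap\{x_f\ge a\}$ right. So $U$ is realizable exactly when the right subtree realizes $U\cap\{x_f\ge a\}$.

It follows by induction that every finite unrealizable set has an unrealizable subset, or *witness*, of at most $s$ points. For a leaf, one point suffices. Otherwise, join a left witness in $\{x_f\le a\}$ to a right witness in $\{x_f\ge a\}$. Every split sends one of the two entirely to its own subtree.

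For realizable $U$, split at $x_f<a$ and recurse. If the right subtree has fewer leaves than the left, use the mirror-image construction. Passing to a subset of $U$ leaves $a$ unchanged as long as the witness for the smaller subtree is retained (none is needed if $a$ is infinite). Each leaf lies in the smaller subtree at no more than $\log_2s$ nodes. The rule is therefore stable of size at most $s\log_2s$, and (7) gives $D(0)\le cs\ln(s\ell)$.

### 3.3 Neural Network

Consider networks on $\mathbb R^2$ with two hidden threshold units and a threshold output. Their VC dimension is a finite constant. The region labeled 0 is either convex or a union of two halfplanes, and every union of two open halfplanes occurs.

Let $m=2r+1\ge3$. Give label 0 to the vertices of a regular $m$-gon on the unit circle, and label 1 to the midpoints of its $m$ longest chords. This set is not realizable. Indeed, a convex region containing all the vertices contains the midpoints. If two halfplanes cover the vertices, one of them contains $r+1$ consecutive vertices, and hence a midpoint.

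On the other hand, the midpoints have norm $\cos(\pi r/m)<\cos(\pi(r-1)/m)$. So a halfplane can cut off any $r$ consecutive vertices and nothing else. For each vertex there is therefore a network that errs only there.

The uniform law on the $2m$ points gives a diverse system of size $m$ and level $1/(2m)$. With (5), this shows that $D(\tau)$ is of order $\ln(e/\tau)$.

### 3.4 General Families

Let $h\ge2$ be the supremum of the sizes of finite inclusion-minimal unrealizable sets. This is the hollow star number of Bousquet et al. 2020. The uniform law on such a set of $m$ points gives a diverse system of size $m$, so $D(0)\ge d+\ln h$.

For the converse, let $h<\infty$, take a diverse system, and put $v=Q/L$. We use the majority argument of Kane et al. 2019 and Bousquet et al. 2020. For a nonempty subcollection $\mathcal S$ of the $A_i$, let $U(\mathcal S)$ be the set of points lying in at least $|\mathcal S|/h$ members. Then

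$$1\le v(U(\mathcal S))\le2h.$$

[The upper bound is Markov's inequality. Any $h$ points outside $U(\mathcal S)$ are missed by a common member, so every finite set outside $U(\mathcal S)$ is realizable. By (3), $\inf_Av(A\setminus U(\mathcal S))=0$. Since $\psi(v)=1$, the lower bound follows.]

Put $\eta=1/(64h)$. Starting from the whole system and $G_0=\emptyset$, we construct nonempty subcollections $\mathcal S_r$ and sets $G_r$ with

$$v(G_r)\ge r/(8h),\qquad v(G_r\setminus A)\le r\eta\quad(A\in\mathcal S_r).$$

Suppose $r\le8h$ and $|\mathcal S_r|\ge2$. The overlap condition gives $v(G_r)\le1/2+2r\eta\le3/4$. Hence $r<8h$, and $W=U(\mathcal S_r)\setminus G_r$ has $v(W)\ge1/4$. The average of $v(A\cap W)$ over $\mathcal S_r$ is then at least $1/(4h)$, and each term is at most 2. So at least a fraction $1/(16h)$ of the members have $v(A\cap W)\ge1/(8h)$.

Cover their traces on $W$, to accuracy $\eta$, by at most $(ch^2)^d$ of these traces. Keep the largest cell as $\mathcal S_{r+1}$, and add its center to $G_r$ to form $G_{r+1}$. The process reaches a single member within $8h$ steps, so $M\le[16h(ch^2)^d]^{8h}$.

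We have proved the following.

**Proposition 1** For a family of VC dimension $1\le d<\infty$ and $0<\tau\le1$:

(i) $d\le D(\tau)\le cd\ln(e/\tau)$, and $D(0)\le2k$ if $\mathcal X$ has $k$ points.

(ii) $d+\ln h\le D(0)\le cdh\ln h$.

(iii) $D(\tau)$ is of order $\ell$ for linear rules, at most $cs\ln(s\ell)$ for the trees of Section 3.2, and of order $\ln(e/\tau)$ for the networks of Section 3.3.

## 4 Convergence and Rate of Convergence

We first bound deviations inside a fixed region, where no logarithm is lost. We then show that a short list of regions captures each error set, apart from a remainder proportional to its excess cost. The sample may miss that remainder entirely. To control the training cost despite this, we replace the population by the sample gradually, so that the population mass still present pays for the remainder.

### 4.1 Deviations within a Fixed Region

Fix $V\subseteq\mathcal Z$ and $u\ge d$. Let $S'$ be the cost measure of $m$ i.i.d. observations, defined like $S$. *With probability at least $1-e^{-u}$, all $A\in\mathcal A$ satisfy*

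$$[mw-S'](A\cap V)\le c\sqrt{Kum}\,\big[w(A\cap V)\,w(V)\big]^{1/4}.\tag{8}$$

To prove this, let $V_y$ be the part of $V$ with label $y$. Let $p$ be its probability, which we may assume positive, and let $N$ be the number of observations in it. Write $q_A$ and $\hat q_A$ for the true and empirical conditional probabilities of $A$ given $V_y$.

Given $N\ge1$, apply (2) for each integer $l\ge0$ with $\nu=2^{-l}$ and confidence parameter $3u(l+1)$. For $q_A\in(2^{-l-1},2^{-l}]$ we obtain

$$q_A-\hat q_A\le c\sqrt{u(l+1)2^{-l}/N}\le c\sqrt{u/N}\,q_A^{1/4}.$$

Also $N\ge mp-\sqrt{6ump}$, except with probability $e^{-3u}$. With $N'=\min\{N,mp\}$,

$$mp\,q_A-N\hat q_A\le(mp-N')q_A+N'(q_A-\hat q_A)\le c\sqrt{ump}\,q_A^{1/4},$$

where the terms containing $\hat q_A$ vanish if $N=0$. Multiplying by $K_y$ and summing over the two labels gives (8). The failure probability is at most $5e^{-3u}\le e^{-u}$.

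A surplus of observations improves this estimate. *If $b,\theta>0$ and $m\ge(1+\theta)b$, then (8) implies*

$$[bw-S'](A\cap V)\le c\,\big(K^2u^2\,bw(V)/\theta\big)^{1/3}.\tag{9}$$

We may increase $\theta$ until $m=(1+\theta)b$. Put $x=bw(V)$, $x_A=bw(A\cap V)$ and $g=c\sqrt{Ku}\,(x_Ax)^{1/4}$. Let $\delta\le x_A$ be the left side of (9), and assume $\delta>0$. Inequality (8) reads $\delta+\theta x_A\le\sqrt{1+\theta}\,g$. Hence

$$\delta\le g/\sqrt{1+\theta},\qquad\theta x_A\le\sqrt{1+\theta}\,g.$$

These give $\delta^2\le g^2$ and $\theta x_A\delta\le g^2$. Their product is $\theta x_A\delta^3\le cK^2u^2x_Ax$, which is (9).

### 4.2 Capturing the Errors

Put $\lambda=7/8$. Let $v$ be a measure with $\psi(v)\le R$ and $v(\mathcal Z)\le T$, where $0<R\le T$. Write $\Delta(A)=v(A)-\psi(v)$.

*We can assign to each $A\in\mathcal A$ disjoint regions $V_0,V_1,\dots$ such that, with $U_i=V_0\cup\dots\cup V_{i-1}$,*

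$$v(V_i)\le5R\lambda^i,\qquad v(A\setminus U_i)\le\max\{4\Delta(A),\,2R\lambda^i\},\tag{10}$$

*and, as $A$ varies,*

$$\ln\#\{(V_0,\dots,V_i)\}\le c\,D(R/T)\,\lambda^{-i/4}.\tag{11}$$

The construction repeatedly deletes part of the space to lower the optimal error. Hanneke et al. 2024 use a recursion of this kind, with pairs of disagreeing classifiers, to build a learner. Here it serves only in the analysis.

Put $R_i=2R\lambda^i$. For $U_0=\emptyset$, the second inequality in (10) holds because $v(A)\le R+\Delta(A)$. Suppose $U_i$ has been constructed, and let $r=v(A\setminus U_i)$. If $r\le\max\{4\Delta(A),R_{i+1}\}$, take $V_i=\emptyset$. Otherwise, with $\eta=R_i/8$,

$$R_{i+1}<r\le R_i,\qquad\Delta(A)<r/4,\qquad\eta<r/4.$$

Since $v(U_i)\le40R$, the traces of $\mathcal A$ on $U_i$ have an $\eta$-cover under $v$ of size at most $(c\lambda^{-i})^d$. Fix one such cover for each pair $(i,U_i)$. Choose in it a set $G\subseteq U_i$ with $v(G\triangle(A\cap U_i))\le\eta$, and let $v'$ be the restriction of $v$ to $\mathcal Z\setminus G$.

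We have $r\le v'(A)\le r+\eta$ and $\psi(v')\ge\psi(v)-v(G)$. Therefore

$$v'(A)\le\psi(v)+\Delta(A)-v(G)+\eta\le\psi(v')+r/2,$$

which yields

$$v'(A)\le2\psi(v'),\qquad\psi(v')\ge r/2>R\lambda^{i+1}.\tag{12}$$

Fix, depending only on $G$, a maximal collection $\mathcal B_G\subseteq\mathcal A$ whose members have $v'$-measure at most $2\psi(v')$ and pairwise intersections of $v'$-measure at most $\psi(v')/2$. After normalizing $v'$, this is a diverse system of level at least $\lambda^{i+1}R/T$. By (4),

$$\ln|\mathcal B_G|\le\lambda^{-(i+1)/4}D(R/T).$$

By maximality and (12), some $B\in\mathcal B_G$ has $v'(A\cap B)>\psi(v')/2\ge r/4$. (If $A\in\mathcal B_G$, take $B=A$.) Set $V_i=B\setminus U_i$. Then

$$v(V_i)\le v'(B)\le2v'(A)\le2(R_i+\eta)\le5R\lambda^i.$$

Since $v'(A\cap U_i)\le\eta$, we also have $v(A\cap V_i)\ge r/4-\eta$. Thus $v(A\setminus U_{i+1})\le3r/4+\eta\le R_{i+1}$, proving (10).

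Given its predecessors, $V_i$ has at most $1+(c\lambda^{-i})^d\exp(\lambda^{-(i+1)/4}D(R/T))$ possible values. Multiplying these counts and using $d\le D(R/T)$ and $(i+1)^2\le c\lambda^{-i/4}$ gives (11).

### 4.3 The Training Cost

Fix $t\ge1$, put $\Psi=n\mathcal C^*$, and choose $A^*\in\mathcal A$ with $nw(A^*)\le\Psi+K$. By Bernstein's inequality, except with probability $e^{-t-1}$,

$$\psi(S)\le S(A^*)\le\Psi+c\big(\sqrt{K\Psi t}+Kt\big).\tag{13}$$

For the other direction we may assume $\Psi>0$. Put

$$H=D(\mathcal C^*/K)+t,\qquad\beta=\sqrt{KH/\Psi}.$$

We will show that, with probability at least $1-e^{-t}$, (13) holds together with

$$\psi(S)\ge\Psi-c\beta\Psi.\tag{14}$$

Since $\psi(S)\ge0$, we may assume that $\beta$ is below a small universal constant, and in particular that $\beta\le1/12$.

Let $J=\lceil\log_{4/3}n\rceil$ and $a=(1-6\beta)n$. For $0\le j<J$ set

$$a_j=\frac a4\Big(\frac34\Big)^j,\qquad\theta_j=\beta\lambda^{-j},\qquad m_j=\lceil(1+\theta_j)a_j\rceil.$$

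Because $\mathcal C^*\le K$, we have $\beta\ge n^{-1/2}$, and so $J\le4\sqrt n\le4\beta n$. Hence $\sum_jm_j\le a+\frac74\beta a+J\le n$. We can therefore take disjoint blocks of the sample with sizes $m_j$. Let $S_j$ be their cost measures, and define

$$w_j=S_0+\dots+S_{j-1}+a(3/4)^jw,\qquad0\le j\le J.$$

These measures satisfy

$$w_0=aw,\qquad w_{j+1}=w_j-a_jw+S_j,\qquad a_jw\le w_j/4,\qquad w_J\le S+w.\tag{15}$$

Each has total mass at most $3Kn$. On the event (13), and for $\beta$ small enough, each also satisfies $\psi(w_j)\le S(A^*)+nw(A^*)\le3\Psi$.

Fix $j<J$, and condition on an outcome of the earlier blocks with $\psi(w_j)\le3\Psi$. Apply Section 4.2 with $v=w_j$, $R=3\Psi$ and $T=3Kn$. The resulting regions do not depend on $S_j$. For $U_\infty=\bigcup_iV_i$, (10) and (15) give

$$a_jw(A\setminus U_\infty)\le\tfrac14w_j(A\setminus U_\infty)\le w_j(A)-\psi(w_j).$$

So the excess of $A$ covers the whole remainder, and every $A$ satisfies

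$$w_{j+1}(A)\ge\psi(w_j)-\sum_{i\ge0}[a_jw-S_j](A\cap V_i).\tag{16}$$

Apply (9) to every possible region $V_i$, with $b=a_j$, $\theta=\theta_j$ and $u=c_1H\lambda^{-i/4}(j+1)$. By (11), for a large universal $c_1$, the total failure probability at the pair $(i,j)$ is at most $e^{-t-i-j-2}$.

We have $a_jw(V_i)\le w_j(V_i)/4\le4\Psi\lambda^i$ and $KH=\beta^2\Psi$. The $i$-th term in (16) is therefore at most

$$c\left(\frac{K^2H^2\lambda^{-i/2}(j+1)^2\,\Psi\lambda^i}{\beta\lambda^{-j}}\right)^{1/3}=c\beta\Psi\,\lambda^{i/6}\lambda^{j/3}(j+1)^{2/3}.$$

Summing over $i$ and taking the infimum over $A$ gives

$$\psi(w_{j+1})\ge\psi(w_j)-c\beta\Psi\,\lambda^{j/3}(j+1)^{2/3}.$$

These losses sum over $j$ to at most $c\beta\Psi$. By (15),

$$\psi(S)\ge\psi(w_J)-K\ge(1-6\beta)\Psi-c\beta\Psi-K.$$

Since $K\le\beta^2\Psi$, this is (14). The total failure probability is at most $e^{-t-1}+\sum_{i,j\ge0}e^{-t-i-j-2}<e^{-t}$.

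### 4.4 The True Cost and the Test Cost

Let $\Gamma=\sqrt{K\Psi H}+K(\ln\Pi(2n)+t)$, and suppose first that $\Psi>0$. Apply Section 4.2 with $v=nw$, $R=\Psi$ and $T=Kn$, so that $\Delta(A)=nw(A)-\Psi$. Let $I\ge0$ be the least integer with $\lambda^I\Psi\le KH$.

Use (8) on every possible $V_i$, with $u=c_1H\lambda^{-i/4}$. Except with probability $\sum_ie^{-t-i-2}$, all $A$ satisfy

$$[nw-S](A\cap U_I)\le c\sum_{i<I}\sqrt{KH\lambda^{-i/4}\,\Psi\lambda^i}\le c\Gamma.\tag{17}$$

Let $N_I$ be the number of possible sets $U_I$. If $I=0$, then $N_I=1$. Otherwise $1\le\lambda^{-(I-1)}<\Psi/(KH)$, and (11) gives

$$K\ln N_I\le cKH\big(\Psi/(KH)\big)^{1/4}\le c\Gamma.$$

Apply (3) to the traces on the complement of each $U_I$, separately for the two labels, and use the inequality between the geometric and arithmetic means. Except with probability $e^{-t-2}$, all $A$ satisfy

$$[nw-S](A\setminus U_I)\le\tfrac18nw(A\setminus U_I)+c\Gamma\le\tfrac12\Delta(A)+c\Gamma.\tag{18}$$

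[The last step uses (10) and $\lambda^I\Psi\le\min\{\Psi,KH\}\le\Gamma$. If $\Psi=0$, take $U_I=\emptyset$ and omit the square root from $\Gamma$; then (17) and (18) still hold.]

Adding (17) and (18), and then using (13), we obtain

$$\Delta(A)\le S(A)-\psi(S)+\tfrac12\Delta(A)+c\Gamma.$$

Thus $\Delta(A)\le2[S(A)-\psi(S)]+c\Gamma$ for all $A$, with probability at least $1-e^{-t}$.

Finally, evaluate $\phi_n^*$ on $N$ fresh observations. Given the training data, Bernstein's inequality bounds $|\hat{\mathcal C}_N(\phi_n^*)-\mathcal C(\phi_n^*)|$ by $c(\sqrt{K\mathcal C(\phi_n^*)t/N}+Kt/N)$, except with probability $e^{-t}$. We substitute $\mathcal C(\phi_n^*)\le\mathcal C^*+c\Gamma/n$ and use $\sqrt{xy}\le x+y$.

The next theorem collects these conclusions.

**Theorem 2** There is a universal constant $c$ with the following property. Take any family of VC dimension $1\le d<\infty$, any distribution of $(X,Y)$, any costs $K_0,K_1>0$, and any $n\ge1$ and $t\ge1$. Put

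$$\epsilon_n=\sqrt{\frac{K\mathcal C^*\,[D(\mathcal C^*/K)+t]}{n}},\qquad\delta_n=\frac{K[\ln\Pi(2n)+t]}{n},$$

with $\epsilon_n=0$ if $\mathcal C^*=0$.

(i) With probability at least $1-e^{-t}$,

$$\mathcal C^*-c\,\epsilon_n\ \le\ \hat{\mathcal C}_n^*\ \le\ \mathcal C^*+c\Big(\sqrt{K\mathcal C^*t/n}+Kt/n\Big).$$

(ii) With probability at least $1-e^{-t}$, all $\phi\in\Phi$ satisfy

$$\mathcal C(\phi)-\mathcal C^*\le2\big[\hat{\mathcal C}_n(\phi)-\hat{\mathcal C}_n^*\big]+c(\epsilon_n+\delta_n).$$

In particular, every empirical minimizer has excess cost at most $c(\epsilon_n+\delta_n)$.

(iii) For an independent test sample of size $N$ from the same distribution, with probability at least $1-2e^{-t}$,

$$|\hat{\mathcal C}_N(\phi_n^*)-\mathcal C^*|\le c\Big(\epsilon_n+\delta_n+\sqrt{K\mathcal C^*t/N}+Kt/N\Big).$$

Almost sure convergence follows from the Borel–Cantelli lemma, and rates in $L_p$ follow by integrating the tails. Part (ii) also covers a local optimum found by a heuristic, at the price of twice its optimization error.

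By (5) and Sauer's lemma, the theorem contains (1), and Table 1 shows where it is smaller by an unbounded factor. In the setting of Sanabria and Yao 2019 we have $K=K_1$, $D\le2k$ and $\ln\Pi(2n)\le k$. If the family contains the two constant rules, then also $\mathcal C^*\le\min\{K_0(1-\pi),K_1\pi\}$. For logistic regression, their leading term $K_1\sqrt{\pi k/n}$ becomes $\sqrt{K_1\mathcal C^*\ell/n}$, whatever the support of $X$.

## 5 Lower Bounds

### 5.1 Shattered Points

Let $d\ge2$, $d'=d-1$ and $0<\gamma\le K_0K_1/(K_0+K_1)$. On $d'$ points $x$ of a shattered set, give $(x,y)$ probability $\gamma/(d'K_y)$. Put the remaining probability on the last point, with label 0. Then $\mathcal C^*=\gamma$. At the largest value of $\gamma$ no probability remains, so there we may instead take $d'=d$, for any $d\ge1$.

Let $N_0,N_1$ be the label counts at one of the $d'$ points, and put $W=K_1N_1-K_0N_0$. The empirical minimizer pays $\min\{K_0N_0,K_1N_1\}$ at that point, so

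$$n(\gamma-\mathsf E\hat{\mathcal C}_n^*)=\tfrac12d'\,\mathsf E|W|.$$

The variable $W$ is a sum of i.i.d. centered terms bounded by $K$, and has variance $\sigma^2=n\gamma(K_0+K_1)/d'$. If $n\gamma\ge Kd$, then $\mathsf EW^4\le3\sigma^4+K^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathsf E|W|\ge\sigma^3/(\mathsf EW^4)^{1/2}\ge\sigma/2$. Therefore

$$\mathcal C^*-\mathsf E\hat{\mathcal C}_n^*\ge\tfrac14\sqrt{K\gamma d'/n}.\tag{19}$$

### 5.2 Diverse Systems

From now on take $K_0=K_1=1$. Consider a diverse system with $L\le1/8$ and $M\ge64$, and draw $n=\lfloor\ln M/(6L)\rfloor$ observations from $Q$. We use a planting argument modeled on proofs of the spread lemma (Mossel et al. 2022).

Choose an independent uniform index $I$. Replace each observation lying in $A_I$ by a fresh draw from $Q_I$. Given $I$, the modified sample has law $Q_I^n$, and it is independent of the positions and original values of the replaced observations. Let $I'$ be the least index other than $I$ whose set misses the modified sample, with $I'=I$ if there is none.

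The events "$A_i$ is the only one of the $M$ sets that misses the sample" are disjoint. By (6),

$$\mathsf P(I'=I)\le e^{3nL}/M\le1/8.$$

An original observation can lie in $A_{I'}$ only if it was replaced. The independence just noted gives

$$\mathsf E\hat{\mathcal C}_n^*\le\mathsf E\,Q(A_I\cap A_{I'})\le L/2+2L/8=3L/4.$$

Since $n\ge\ln M/(12L)$, we obtain

$$\mathcal C^*-\mathsf E\hat{\mathcal C}_n^*\ge L/4\ge\sqrt{L\ln M/(192\,n)}.\tag{20}$$

Call $F:(0,1]\to(0,\infty)$ *regular* if $F(\tau)$ is nonincreasing and $\tau^{1/4}F(\tau)$ is nondecreasing. Constants, $d\ln(e^4/\tau)$ and $D$ itself are regular. Suppose a regular $F$ satisfies

$$\mathcal C^*-\mathsf E\hat{\mathcal C}_n^*\le\sqrt{\mathcal C^*F(\mathcal C^*)/n}\quad\text{for all $n$ and all distributions with }\mathcal C^*>0.\tag{21}$$

Regularity gives $F(\tau)\ge\min\{1,L/\tau\}^{1/4}F(L)$ for all $L$ and $\tau$. By (19) with $\gamma=1/2$, we have $F(1/2)\ge d/16$, so $F\ge d/32$ everywhere. By (20), $F(L)\ge\ln M/192$ for every diverse system with $L\le1/8$ and $M\ge64$. All other systems have $\ln M\le cd$, by (5). Comparing with (4) gives $F\ge D/c$.

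### 5.3 Other Estimators

Suppose some estimators $\tilde{\mathcal C}_n$ and a constant $B$ satisfy

$$\mathsf E|\tilde{\mathcal C}_n-\mathcal C^*|\le\sqrt{B\mathcal C^*/n}+B/n\quad\text{for all $n$ and all distributions.}\tag{22}$$

Take a minimal unrealizable set of $m\ge3$ points, the configuration that Bousquet et al. 2020 use for their lower bound. Let $Q$ be uniform on it, and let $Q_i$ be uniform on all but its $i$-th point. The optimal cost is $1/m$ under $Q$ and 0 under each $Q_i$.

The densities $dQ_i/dQ$ have squared $L_2(Q)$ norm $m/(m-1)$ and pairwise inner products at most 1. For $n=\lfloor(m-1)(\ln m)/2\rfloor$, the chi-square divergence of $m^{-1}\sum_iQ_i^n$ from $Q^n$ is thus at most $e^{n/(m-1)}/m\le1$. Their total variation distance is at most $1/2$.

Consequently the expected estimation error is at least $1/(4m)$ under one of these $m+1$ laws. Then (22) forces $B\ge n/(cm)\ge(\ln m)/c$, and so $h<\infty$.

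Together with Proposition 1 and Theorem 2(i), integrated over $t$, these arguments prove the following.

**Theorem 3** Let $\Phi$ have VC dimension $1\le d<\infty$.

(i) For unit costs, (21) holds with $F=cD$, and every regular $F$ satisfying (21) has $F(\tau)\ge D(\tau)/c$ for all $\tau\in(0,1]$.

(ii) For any costs, $d\ge2$, $0<\gamma\le K_0K_1/(K_0+K_1)$ and $n\ge Kd/\gamma$,

$$\frac1c\sqrt{\frac{K\gamma d}{n}}\ \le\ \sup_{\mathcal C^*=\gamma}\big(\mathcal C^*-\mathsf E\hat{\mathcal C}_n^*\big)\ \le\ c\sqrt{\frac{K\gamma D(\gamma/K)}{n}},$$

where the supremum is over distributions. The two sides have the same order for linear rules and for the family of all classifiers on $k$ points.

(iii) For unit costs, estimators satisfying (22) with a finite $B$ exist if and only if $h<\infty$. In that case the training cost is such an estimator, with $B=cD(0)$.

## 6 Concluding Remarks

The worst-case gap between the training cost and the optimal cost is governed by the number of near-optimal classifiers whose errors overlap little. For logistic regression and decision trees this number stays bounded as the optimal cost decreases, and the factor $\ln(eK/\mathcal C^*)$ drops out. For networks with only two hidden units it does not.

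Three limitations remain. First, we have not optimized the universal constants, so the improvement is in the rate and need not give narrower numerical intervals at a given sample size. Second, Theorem 3(i) concerns equal costs and bounds valid for all $n$. When $D$ is much larger than $d$, we do not determine the worst gap for each separate $n$ and cost ratio. Third, Theorem 2(ii) retains the term $\delta_n$. A term of order $(\ln n)/n$ is unavoidable in a statement about all empirical minimizers, even for linear rules with $\mathcal C^*=0$ (Hanneke 2016), but we do not identify its best form for each family.
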